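\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\merged}{\theta(\lam)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Remainder-Free Proof of the Interference Ceiling\\ for Merged Fine-Tuned Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moayedikia showed that fine-tuning models separately under a common quadratic penalty puts a ceiling on their interference when they are merged, and so certifies the loss of the merged model. The proof combines two estimates: one for a quadratic form at the fine-tuned solution, and one for the cubic error made in replacing the loss by that form. We show that the second can be omitted. Under the same hypotheses the first estimate holds along the whole segment to the merged model. Its value at one endpoint is the ceiling, and the tangent inequality for a concave function gives the certificate. The proof takes one paragraph, needs no Lipschitz condition on the gradient or the Hessian, and removes the cubic term from the conclusion. The resulting bounds are attained. We also derive the accompanying local bound and training guarantees from the same tangent inequality.
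\end{abstract}

\section{Introduction}

Suppose a base model $\theta_0\in\R^d$ is adapted to $K$ tasks, giving models $\theta_k=\theta_0+\tau_k$. Task arithmetic \cite{ilharco} replaces them by the single model $\theta_0+\sum_k\lambda_k\tau_k$, and one wants to know how much each task loses as a result. Moayedikia \cite{M} gives an answer for models trained with a quadratic penalty of strength $\mu$ whose matrix dominates the task Hessians up to a factor $c$. That paper leads up to the \emph{merge-time interference ceiling} \cite[Theorem~5.3]{M}, which we take as its main theorem. It bounds an interference functional in terms of $c/\mu$, the weights and the loss decrease of each run, and it deduces a condition under which no task loses more than $\varepsilon$.

The argument in \cite{M}, the only one we know of, has two halves. The algebraic half bounds the Hessian form at $\theta_k$ in the direction of the merged model. The analytic half, which is a theorem of its own \cite[Theorem~3.1]{M}, expands the loss at $\theta_k$ with an integral remainder and estimates the remainder by the Lipschitz constant of the Hessian.

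Our contribution is a proof without that remainder estimate. The domination hypothesis of \cite{M} holds at every point of a convex set, but the proof there invokes it only at $\theta_k$. Used along the segment from $\theta_k$ to the merged model, it bounds the second derivative of the loss directly, and Hessians at different points never have to be compared. One inequality then gives both conclusions, the second in a stronger form (Theorem~\ref{thm:main}). We also show that the theorem is sharp, and that the triangle inequality left in the proof is a special case of the statement being proved (Proposition~\ref{prop:sharp}).

The simplification is modest, since the original proof is already elementary. The formulation and the algebraic half belong to \cite{M}. The concavity step is the descent lemma for relatively smooth functions \cite{BBT,LFN}, which we prove in a line. What we add is the observation that the former, applied along the segment, is exactly the input to the latter. We also prove the other three theorems of \cite{M} (Propositions~\ref{prop:local}, \ref{prop:quad} and~\ref{prop:dyn}). Those proofs are condensed versions of standard arguments, and Theorem~\ref{thm:main} uses none of them.

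Section~\ref{sec:setting} gives the hypotheses and Section~\ref{sec:main} the main theorem. Section~\ref{sec:quad} treats quadratic losses, Section~\ref{sec:dyn} training, and Section~\ref{sec:related} earlier work. Apart from two immediate deductions, the proofs are in the appendix.

\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$, $e_k$ for the $k$-th coordinate vector of $\R^K$, and $\norm{\cdot}$ for the Euclidean norm. The relation $A\preceq B$ means that $B-A$ is positive semi-definite. For $S\succeq0$ put $\norm{x}_S=\norm{S^{1/2}x}$, which inherits the triangle and Cauchy--Schwarz inequalities from $\norm{\cdot}$.

\section{Setting and Assumptions}\label{sec:setting}

Task $k\in[K]$ has a loss $\loss_k$ and a fine-tuned model $\theta_k=\theta_0+\tau_k$. For weights $\lam$ in a set $\Lambda\subset\R^K_{\ge0}$, define the merged model, its displacement from $\theta_k$, and the interference functional by
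\[
\merged=\theta_0+\sum_j\lambda_j\tau_j,\qquad
d_k=\merged-\theta_k,\qquad
\Omega_k=d_k^\top\nabla^2\loss_k(\theta_k)\,d_k .
\]
Substituting $d_k=(\lambda_k-1)\tau_k+\sum_{j\ne k}\lambda_j\tau_j$ gives the three-term expression for $\Omega_k$ used in \cite{M}. Fix $\mu>0$ and a symmetric matrix $S\succeq0$, written $\bar S_0$ in \cite{M}. The training objective and the loss decrease of task $k$ are
\[
J_k(\theta)=\loss_k(\theta)+\frac\mu2\norm{\theta-\theta_0}_S^2,
\qquad
\Delta_k=\loss_k(\theta_0)-\loss_k(\theta_k).
\]

\begin{assumption}[Differentiability]\label{ass:diff}
The losses are $C^2$ on a convex neighborhood $\N$ of the points $\theta_0,\dots,\theta_K$ and $\merged$, $\lam\in\Lambda$.
\end{assumption}

This is Assumption~1 of \cite{M} without its two Lipschitz conditions.

\begin{assumption}[Domination]\label{ass:dom}
For some $c>0$, we have $\nabla^2\loss_k(\theta)\preceq cS$ for all $\theta\in\N$ and all $k\in[K]$.
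\end{assumption}

This is Assumption~5 of \cite{M}, unchanged. The Hessians may be indefinite and $S$ may be singular. The rank and saliency assumptions of \cite{M} are not needed.

\begin{definition}[Composability \cite{M}]
The task vectors are \emph{$\varepsilon$-composable at $\lam$} if $\loss_k(\merged)-\loss_k(\theta_k)\le\varepsilon$ for all $k\in[K]$.
\end{definition}

\section{The Interference Ceiling}\label{sec:main}

\begin{theorem}[Ceiling and certificate]\label{thm:main}
Under Assumptions~\ref{ass:diff}--\ref{ass:dom}, suppose that $J_j(\theta_j)\le J_j(\theta_0)$ for all $j$, so that $\Delta_j\ge0$. Put
\[
B_k=|\lambda_k-1|\sqrt{\Delta_k}+\sum_{j\ne k}\lambda_j\sqrt{\Delta_j},
\qquad \Delta=\max_j\Delta_j .
\]
Then for all $k\in[K]$ and $\lam\in\Lambda$,
\begin{align}
\Omega_k&\le\frac{2c}{\mu}B_k^2\le\frac{2c\Delta}{\mu}\norm{\lam-e_k}_1^2,\label{eq:ceiling}\\
\loss_k(\merged)-\loss_k(\theta_k)&\le\nabla\loss_k(\theta_k)^\top d_k+\frac c\mu B_k^2 .\label{eq:loss}
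\end{align}
In particular, if $\norm{\nabla\loss_k(\theta_k)}\le\epsilon_g$ for all $k$, the task vectors are $\varepsilon$-composable at $\lam$ provided that
\begin{equation}\label{eq:cert}
\frac c\mu B_k^2+\epsilon_g\norm{d_k}\le\varepsilon\qquad\text{for all }k\in[K].
\end{equation}
\end{theorem}

\noindent Appendix~\ref{app:main} contains the proof. The statement includes all of \cite[Theorem~5.3]{M}. The two ceilings there are the first inequality of \eqref{eq:ceiling} and the maximum of \eqref{eq:ceiling} over $k$. The composability condition there is \eqref{eq:cert} with $\frac\rho6\norm{d_k}^3$ added on the left, where $\rho$ is a Lipschitz constant of the Hessians, so it implies \eqref{eq:cert}.

The cubic term also disappears from \cite[Proposition~5.4(c)]{M}.

\begin{corollary}[Certificate from training outputs]\label{cor:outputs}
In the setting of Theorem~\ref{thm:main},
\[
\loss_k(\merged)-\loss_k(\theta_k)\le\norm{\nabla J_k(\theta_k)}\,\norm{d_k}+2\sqrt{\Delta_k}\,B_k+\frac c\mu B_k^2 .
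\]
\end{corollary}

\begin{proof}
As in \cite{M}, write $\nabla\loss_k(\theta_k)=\nabla J_k(\theta_k)-\mu S\tau_k$. Insert this in \eqref{eq:loss} and apply Cauchy--Schwarz to both terms, using $\norm{\tau_k}_S\le\sqrt{2\Delta_k/\mu}$ and $\norm{d_k}_S\le\sqrt{2/\mu}\,B_k$ from Appendix~\ref{app:main}.
\end{proof}

At a stationary point of $J_k$ this bound depends only on $\lam$, $c/\mu$ and the numbers $\Delta_j$. The bound in \cite{M} also depends on $\rho$ and on the Euclidean length of $d_k$, which the penalty does not control when $S$ is singular.

Without domination, one still has the following local estimate. It is \cite[Theorem~3.1]{M}, and an instance of the cubic bound of Nesterov and Polyak \cite{NP}.

\begin{proposition}[Local bound]\label{prop:local}
Under Assumption~\ref{ass:diff}, suppose that $\nabla^2\loss_k$ is $\rho$-Lipschitz on $\N$ in operator norm and that $\norm{\nabla\loss_k(\theta_k)}\le\epsilon_g$. Then for all $\lam\in\Lambda$,
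\[
\loss_k(\merged)-\loss_k(\theta_k)\le\tfrac12\Omega_k+\epsilon_g\norm{d_k}+\tfrac\rho6\norm{d_k}^3 .
\]
Hence $\varepsilon$-composability holds if the right side is at most $\varepsilon$ for every task.
\end{proposition}

\noindent Appendix~\ref{app:local} proves it by the same concavity step.

\begin{remark}[Why the cubic term goes away]\label{rem:cubic}
Suppose domination were assumed only at $\theta_k$. Our proof would still give \eqref{eq:ceiling}, and Proposition~\ref{prop:local} would give the certificate with its cubic term. That term could not then be dropped. Take $d=1$, $K=2$, $S=c=\mu=1$, $\theta_0=0$, $\theta_1=\theta_2=1$, $\lam=(1,1)$ and
\[
\loss_1(\theta)=\loss_2(\theta)=\tfrac12(\theta-1)^2+\tfrac\rho6\max(\theta-1,0)^3 .
\]
Here $J_k(1)=J_k(0)$, $\loss_k'(1)=0$, $\loss_k''(1)=1$, $d_k=1$ and $B_k^2=\frac12$, while the excess loss is $\frac12+\frac\rho6$. The cubic term thus pays for curvature rising above $cS$ along the segment, which Assumption~\ref{ass:dom} excludes.
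\end{remark}

\section{Sharpness in the Quadratic Regime}\label{sec:quad}

We first record the criterion of \cite[Theorem~4.1]{M}, whose proof is a substitution.

\begin{proposition}[Quadratic criterion]\label{prop:quad}
If each $\loss_k$ is quadratic and stationary at $\theta_k$, then $\varepsilon$-composability at $\lam$ is equivalent to $\max_k\Omega_k\le2\varepsilon$.
\end{proposition}

\begin{proof}
For such losses, $\loss_k(\theta_k+d_k)-\loss_k(\theta_k)=\frac12\Omega_k$.
\end{proof}

Quadratic losses also supply the extremal cases of the main theorem.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $c,\mu>0$.
\begin{itemize}
\item[(a)] For any $S\succeq0$ and $x,y\in\R^d$, there is an instance of Theorem~\ref{thm:main} in which the bound $\Omega_k\le\frac{2c}\mu B_k^2$ is the inequality $\norm{x+y}_S\le\norm x_S+\norm y_S$.
\item[(b)] For any $k\in[K]$, $\lam\in\R^K_{\ge0}$ and prescribed $\Delta_1,\dots,\Delta_K\ge0$, there is an instance in which $\Omega_k=\frac{2c}\mu B_k^2$ and \eqref{eq:loss} is an equality. If $c=\mu$, this instance has $\epsilon_g=0$.
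\end{itemize}
\end{proposition}

\noindent The construction is in Appendix~\ref{app:sharp}. By (a), any proof of the ceiling also proves the triangle inequality, so that step cannot be removed in substance.

\section{Training Dynamics}\label{sec:dyn}

Theorem~\ref{thm:main} requires only that each run end with an objective value no larger than its initial one. The next statement, which is \cite[Theorem~5.1]{M}, describes what gradient methods deliver. Fix a task, omit its index, and put $\Phi(x)=\norm{x-\theta_0}_S^2$.

\begin{proposition}[Convergence and budget]\label{prop:dyn}
Under Assumption~\ref{ass:diff}, let $\nabla\loss$ be $L$-Lipschitz and $\loss\ge\loss^\star$ on $\N$, and put $L_\mu=L+\mu\norm S_{\mathrm{op}}$. Consider trajectories $x_t$ in $\N$ with $x_0=\theta_0$.
\begin{itemize}
\item[(i)] Let $x_{t+1}=x_t-\frac{\gamma}{\sqrt T}g_t$, where $\gamma>0$ and $T\ge\gamma^2L_\mu^2$. Suppose that, given the past, $g_t$ has mean $\nabla J(x_t)$ and mean squared deviation at most $\sigma^2$. Then
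\[
\min_{0\le t<T}\E\norm{\nabla J(x_t)}^2\le\frac1{\sqrt T}\Bigl(\frac{2(\loss(\theta_0)-\loss^\star)}\gamma+L_\mu\gamma\sigma^2\Bigr).
\]
\item[(ii)] For the same iteration and all $t\le T$,
\[
\E\,\Phi(x_t)\le\frac2\mu\bigl(\loss(\theta_0)-\E\,\loss(x_t)\bigr)+\frac{\gamma^2L_\mu\sigma^2}{\mu}.
\]
For the gradient flow of $J$, and for gradient descent on $J$ with step at most $1/L_\mu$, at all times
\[
\Phi(x_t)\le\frac2\mu\bigl(\loss(\theta_0)-\loss(x_t)\bigr)\le\frac2\mu\bigl(\loss(\theta_0)-\loss^\star\bigr).
\]
\item[(iii)] If $J(x)\le J(\theta_0)$, then $\Phi(x)\le\frac2\mu(\loss(\theta_0)-\loss(x))$. This applies to every limit point in $\N$ of the deterministic trajectories in (ii).
\end{itemize}
\end{proposition}

\noindent Appendix~\ref{app:dyn} reads all the discrete-time bounds off a single energy inequality.

\section{Related Work}\label{sec:related}

The closest work is \cite{M}, from which we take the definitions, the hypotheses, and the passage from a sublevel condition through the triangle inequality to a bound on $\Omega_k$. The penalty is of the kind used in elastic weight consolidation \cite{EWC} and $L^2$-SP \cite{L2SP}. Porrello et al.\ \cite{porrello} had earlier used a Fisher-weighted penalty centered at the pre-trained model to make separately trained models composable, working with a second-order approximation of the loss.

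Several other analyses of merging expand the loss at a fine-tuned model and carry a cubic error, including those of Lu et al.\ \cite{lu} and Zhong et al.\ \cite{zhong}. Liu et al.\ \cite{liu} take the supremum of the top Hessian eigenvalue over the same segment as we do, and also assume a bound on a third-order remainder. Arguments without a remainder have appeared too. Im et al.\ \cite{im} apply the Euclidean descent lemma to the average task loss in order to compare two merging schemes. Theorem~\ref{thm:main} applies such a lemma to each task, in the seminorm that the penalty controls.

The tools come from optimization. Assumption~\ref{ass:dom} says that $\loss_k$ is $c$-smooth relative to $\frac12\norm{\cdot}_S^2$. The idea of turning such a condition into an upper bound by a tangent inequality is that of Bauschke, Bolte and Teboulle \cite{BBT} and of Lu, Freund and Nesterov \cite[Proposition~1.1]{LFN}. The telescoping argument behind Proposition~\ref{prop:dyn} is that of Ghadimi and Lan \cite{GL}, as it is in \cite{M}.

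\section{Conclusion}

The interference ceiling and the composability certificate follow from one bound on the second derivative of a function of one variable. Proving them together removes the remainder estimate from the argument, the Lipschitz conditions from the hypotheses, and the cubic term from the result. Two limitations noted in \cite{M} persist: the constant $c$ may be large, and the first-order term need not be small. By Proposition~\ref{prop:sharp}, the term $\frac c\mu B_k^2$ cannot be lowered without further information, such as the alignment of the task vectors.

\appendix
\section{Proofs}

We use the tangent inequality for a concave function: if $\psi''\le0$ on $[0,1]$, then
\begin{equation}\label{eq:tangent}
\psi(1)-\psi(0)\le\psi'(0).
\end{equation}
Indeed, the left side equals $\psi'(\xi)$ for some $\xi\in(0,1)$, and $\psi'$ is non-increasing.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

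\begin{proof}
Let $a=\lam-e_k$, so that $d_k=\sum_ja_j\tau_j$ and $B_k=\sum_j|a_j|\sqrt{\Delta_j}\le\sqrt\Delta\,\norm a_1$. The hypothesis $J_j(\theta_j)\le J_j(\theta_0)$ says that $\norm{\tau_j}_S^2\le2\Delta_j/\mu$. The segment from $\theta_k$ to $\merged$ lies in $\N$, so by Assumption~\ref{ass:dom} the function $\varphi(s)=\loss_k(\theta_k+s\,d_k)$ satisfies
\[
\varphi''(s)\le c\,\norm{d_k}_S^2\le c\Bigl(\sum_j|a_j|\,\norm{\tau_j}_S\Bigr)^2\le\frac{2c}\mu B_k^2
\qquad(0\le s\le1).
\]
At $s=0$ this gives \eqref{eq:ceiling}, since $\varphi''(0)=\Omega_k$. It also says that $\psi(s)=\varphi(s)-\frac c\mu B_k^2s^2$ is concave, and \eqref{eq:tangent} for this $\psi$ is \eqref{eq:loss}. Condition \eqref{eq:cert} suffices because $\nabla\loss_k(\theta_k)^\top d_k\le\epsilon_g\norm{d_k}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

\begin{proof}
With $\varphi$ as above, the Lipschitz condition gives $\varphi''(s)\le\Omega_k+\rho\norm{d_k}^3s$ on $[0,1]$. Apply \eqref{eq:tangent} to the concave function
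\[
\psi(s)=\varphi(s)-\tfrac12\Omega_ks^2-\tfrac\rho6\norm{d_k}^3s^3
\]
and use $\psi'(0)=\nabla\loss_k(\theta_k)^\top d_k\le\epsilon_g\norm{d_k}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Given $S$ and vectors $\tau_j$, take $\theta_0=0$, $\N=\R^d$ and
\[
\loss_j(\theta)=\frac c2\,\theta^\top S\theta-\frac{c+\mu}2\,\tau_j^\top S\theta .
\]
Then $\nabla^2\loss_j=cS$, $\Delta_j=\frac\mu2\norm{\tau_j}_S^2$ and $J_j(\tau_j)=J_j(0)=0$, so the hypotheses of Theorem~\ref{thm:main} hold. With $a=\lam-e_k$,
\[
\Omega_k=c\,\Bigl\lVert\sum_ja_j\tau_j\Bigr\rVert_S^2,
\qquad
\frac{2c}\mu B_k^2=c\Bigl(\sum_j|a_j|\,\norm{\tau_j}_S\Bigr)^2 .
\]

(a) Take $K=k=3$, $\lam=(1,1,1)$ and $(\tau_1,\tau_2,\tau_3)=(x,y,0)$.

(b) Take $d=1$, $S=1$ and $\tau_j=\pm\sqrt{2\Delta_j/\mu}$, with signs chosen so that $a_j\tau_j\ge0$. The two displayed quantities then agree. Since $\loss_k$ is quadratic, the excess loss equals $\nabla\loss_k(\theta_k)^\top d_k+\frac12\Omega_k$, so \eqref{eq:loss} is an equality. Finally, $\nabla\loss_j(\theta_j)=\frac{c-\mu}2\tau_j$ vanishes when $c=\mu$.
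\end{proof}

\subsection{Proof of Proposition~\ref{prop:dyn}}\label{app:dyn}

\begin{proof}
Consider $x_{t+1}=x_t-hg_t$ with $h>0$ and $hL_\mu\le1$. Since $\nabla J$ is Lipschitz, induction shows that $x_t$ and $g_t$ have finite second moments, so the expectations below are finite. As $\nabla^2J\preceq L_\mu I$ on $\N$, inequality \eqref{eq:tangent} applies to $\psi(s)=J(x_t-shg_t)-\frac12L_\mu h^2\norm{g_t}^2s^2$ and gives
\[
J(x_{t+1})-J(x_t)\le-h\,\nabla J(x_t)^\top g_t+\tfrac12L_\mu h^2\norm{g_t}^2 .
\]
Given the past, $\norm{g_t}^2$ has mean at most $\norm{\nabla J(x_t)}^2+\sigma^2$. The right side therefore has conditional mean at most $-\frac h2\norm{\nabla J(x_t)}^2+\frac12L_\mu h^2\sigma^2$. Summing over steps and using $J=\loss+\frac\mu2\Phi$ and $\Phi(x_0)=0$, we obtain
\begin{equation}\label{eq:energy}
\mu\,\E\,\Phi(x_t)+h\sum_{i<t}\E\norm{\nabla J(x_i)}^2
\le2\bigl(\loss(\theta_0)-\E\,\loss(x_t)\bigr)+t\,L_\mu h^2\sigma^2 .
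\end{equation}
Both terms on the left are nonnegative. Take $h=\gamma/\sqrt T$. Keeping the second term at $t=T$, using $\loss\ge\loss^\star$ and dividing by $hT=\gamma\sqrt T$ gives (i). Keeping the first term and using $th^2\le\gamma^2$ gives the stochastic bound in (ii). For gradient descent, keep the first term with $\sigma=0$ and any admissible $h$.

The two inequalities in (iii) are rearrangements of each other. They hold along gradient descent by what was just proved, and along the flow because $\frac{d}{dt}J(x_t)=-\norm{\nabla J(x_t)}^2\le0$. With $\loss\ge\loss^\star$, this completes (ii). They pass to limit points by continuity.
\end{proof}

\end{document}
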